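# Exact Exponential Filters for Diffusions Observed in Gaussian Noise: Classification and an Approximation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the conditional density of a diffusion lies in a finite dimensional exponential family, the hypothesis from which projection particle filtering starts. The signal is a smooth hypoelliptic diffusion on $\mathbb R^n$ with positive density, sampled in additive Gaussian noise. The family is arbitrary and may change with time. We prove that the hypothesis holds at all times if and only if the past observations are always Gaussian given the present state. For elliptic signals at most $n$ statistics are then needed. For nondegenerate additive state noise, the sensor must be affine and the drift must have the Beneš–Daum form, up to an unobservable term. When the hypothesis fails, there is an interval of times at each of which every $p$-dimensional exponential family has mean $L_1$ error at least $e^{-Cp}$, where $C$ depends only on the system and the time. The classification extends to continuous observations of elliptic signals. We apply the results to integrated INS/GPS with linearized dynamics and exact pseudoranges.

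## 1 Introduction

The solution of a filtering problem is the conditional density of a hidden state given the observations received so far. This density can be stored in finitely many numbers when it stays in a parametric family, and the usual choice is an exponential family. This happens for the Kalman filter, and for the nonlinear filters of Beneš [1] and Daum [2]. A recent survey is [3].

Projection filtering [4] imposes an exponential family on systems for which it need not be exact. Azimi-Sadjadi and Krishnaprasad [5] combined this idea with particle filtering. They prove convergence when the true conditional density lies in the family, and an error bound when it stays within $\epsilon$ of the family. Two questions are left open. Which systems satisfy the first hypothesis? For the other systems, how small can $\epsilon$ be?

Most earlier work on exact filters uses the estimation Lie algebra of a time invariant system with continuous observations. It gives nonexistence theorems [6][7], a degree bound on the sensor [8], and a classification of the finite dimensional algebras of maximal rank [9]. In discrete time, [10][11][12] derive exponential structure from the existence of a finite dimensional filter, and [13] constructs examples from Laplace transforms of backward transitions. In [14] a prescribed exponential family is made exact by letting the drift depend on the observations. We know of no earlier converse to the constructions of Beneš and Daum that starts only from membership in an exponential family.

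In this paper we prove such a converse, together with a lower bound for the systems it excludes. We assume neither time invariance, reversibility, mixing, nor a rank condition on the sensor.

Theorem 1 concerns one fixed time and any signal with a regular conditional law on a connected state space. It says that either the filter has a natural parameter quadratic in the observations, or every $p$-dimensional exponential family has error at least $e^{-Cp}$. For Markov signals with injective transitions, Theorem 2 shows that the first alternative means that the observations are Gaussian given the present state. Theorems 3 and 4 classify the sampled diffusions that are exact at all times. Theorem 5 treats continuous observations of elliptic signals. Theorem 6 shows that a nondegenerate linear Gaussian signal with any continuous non-affine sensor falls under the lower bound.

The method is to give the observations complex values and follow the zeros of the unnormalized density. A zero that moves with the state obstructs every exponential family, and it does so quantitatively. If no zero moves, Hadamard's factorization theorem applies. The use of that theorem to force a Gaussian law goes back to Cramér [15].

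Section 2 states the problem, and Section 3 reviews the known exact filters and time reversal. Section 4 proves the dichotomy. Sections 5 and 6 give the classification, and Section 7 applies the results to navigation.

## 2 Problem Setup

The state $x_t\in\mathbb R^n$ and the observations $y_k\in\mathbb R^d$ satisfy

$$
dx_t=f_t(x_t)\,dt+G_t(x_t)\,dw_t,\qquad y_k=h_k(x_{t_k})+v_k, \tag{1}
$$

where $0<t_1<\dots<t_K<T$. The initial state, the standard Brownian motion $w$ and the standard normal vectors $v_k$ are independent. An invertible noise covariance can be absorbed into $h_k$. The law of $x_0$ is arbitrary. We write

$$
a_t=G_tG_t^T,\qquad \mathcal L_t\phi=f_t\cdot\nabla\phi+\tfrac12a_t:\nabla^2\phi,\qquad \Gamma(\phi,\psi)=\nabla\phi^Ta_t\nabla\psi .
$$

For a vector function $m$, $\Gamma(m,m)$ is the matrix with entries $\Gamma(m^i,m^j)$.

**A 1** [Smoothness and Non-Explosion] *The coefficients $f,G$ are smooth on $[0,T]\times\mathbb R^n$, the $h_k$ are smooth, and the state equation does not explode from any initial point.*

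**A 2** [Hypoellipticity] *The operator $\partial_t-\mathcal L_t^*$ is hypoelliptic on $(0,T)\times\mathbb R^n$, and the density $\mu_t$ of $x_t$ is positive there.*

Hörmander's bracket condition [16] gives hypoellipticity. The signal is *elliptic* if $a_t(x)$ is positive definite everywhere. In that case (A2) follows from (A1).

Let $Y_t$ and $H_t$ be the vectors obtained by stacking $y_k$ and $h_k(x_{t_k})$, respectively, over $t_k\le t$. Let $\pi_t$ be the conditional density of $x_t$ given $Y_t$.

**Definition 1** *An exponential family of dimension $p$ consists of the probability densities*

$$
q_\theta(x)=b(x)\exp\big(\theta^Tc(x)-\Upsilon(\theta)\big),
$$

*where $b\ge0$ and the $\mathbb R^p$-valued function $c$ are measurable, and $\Upsilon$ normalizes. We set*

$$
\epsilon_p(t)=\inf E\int|\pi_t(x)-q_{\theta(Y_t)}(x)|\,dx,
$$

*where the infimum is over all $b$, $c$ and measurable maps $\theta(\cdot)$. The filter is **exact** at time $t$ if $\pi_t=q_{\theta(Y_t)}$ almost surely for some $p$, $b$, $c$ and $\theta(\cdot)$.*

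The family may be tailored to the system and to the time. A lower bound on $\epsilon_p(t)$ also applies to a randomized algorithm, by conditioning on its internal randomness. It therefore covers the density fitted by a projection particle filter, whatever the number of particles.

Throughout, Gaussian laws may be degenerate, and a quadratic polynomial has degree at most two.

## 3 Known Exact Filters and Time Reversal

For a scalar signal with $a=1$ and an affine sensor, Beneš [1] requires that $f'+f^2$ be a quadratic polynomial. Daum [2] treats additive noise and sampled affine sensors. His drifts differ by an affine function from a multiple of $a_t\nabla\log\Psi_t$, where $\Psi_t$ is a function computed off line.

Time reversal explains this form. For a smooth positive function $\psi$,

$$
\mathcal L_t^*(\psi u)=u\,\mathcal L_t^*\psi+\psi\,\mathcal L_t^\psi u,\qquad 
\mathcal L_t^\psi u=\tfrac12a_t:\nabla^2u+\Big(\frac{\nabla\cdot(a_t\psi)}{\psi}-f_t\Big)\cdot\nabla u. \tag{2}
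$$

Thus the ratio of two solutions of the Fokker–Planck equation solves $\partial_tu=\mathcal L_t^\psi u$, where $\psi$ is the denominator. The operator $\bar{\mathcal L}=\mathcal L_t^{\mu_t}$ generates the reversed signal [17]. We need the following form of this statement.

**Fact 1** *Assume (A1) and (A2), and let $0<s<t<T$. If $u$ is smooth and bounded on $[s,t]\times\mathbb R^n$ and solves $\partial_ru=\bar{\mathcal L}u$, then*

$$
E[u(s,x_s)\mid x_r,\ r\ge t]=u(t,x_t).
$$

**Proof:** Let $g$ and $\phi$ be smooth and compactly supported in $x$. The function $E[g(x_t)\mid x_r=x]$ is a weak solution of the backward Kolmogorov equation, as one sees by cutting off the coefficients and using non-explosion. Test this equation against $\phi\mu$ and use (2). The result is

$$
E\,g(x_t)\Big\{\phi(t,x_t)-\phi(s,x_s)-\int_s^t(\partial_r-\bar{\mathcal L})\phi(r,x_r)\,dr\Big\}=0 .
$$

By the Markov property, this is the martingale problem for the reversed process. Hence $u(r,x_r)$ is a reversed local martingale. It is bounded, so it is a martingale. $\diamond$

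## 4 A Dichotomy for Exponential Families of Densities

In this section the time is fixed, and we do not assume (1). Let $X$ have a density $\mu$ on a connected open set $O\subset\mathbb R^n$. Let $H$ be a random vector in $\mathbb R^N$, and let $Y=H+V$, where $V$ is standard normal and independent of $(X,H)$. Definition 1 applies with $(X,Y)$ in place of $(x_t,Y_t)$.

For $y\in\mathbb C^N$ define the unnormalized density by

$$
F(y,x)\,dx=E\big[\exp(y^TH-\tfrac12|H|^2);\ X\in dx\big]. \tag{3}
$$

If $\gamma$ denotes the standard normal density, then $(Y,X)$ has density $\gamma(y)F(y,x)$. The conditional density $\pi_y$ of $X$ is therefore proportional to $F(y,\cdot)$.

**A 3** [Regularity] *$F$ has a version that is $C^1$ on $\mathbb C^N\times O$ and positive on $\mathbb R^N\times O$.*

Conditioning on $X$ in (3) shows that, for almost every $x$, the function $F(\cdot,x)$ is entire and

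$$
|F(y,x)|\le\mu(x)\,e^{|y|^2/2}. \tag{4}
$$

By continuity, $F(\cdot,x)$ is entire for every $x$.

**Definition 2** *$F$ has **quadratic ratios** if $\log F(y,x)-\log F(y,x')$ is a quadratic polynomial in $y\in\mathbb R^N$ for all $x,x'\in O$.*

We recall two results from complex analysis.

**Fact 2** [Hadamard; see [18]] *If two nonzero entire functions of one variable have order at most two and the same zeros, counted with multiplicity, then their ratio is the exponential of a quadratic polynomial.*

**Fact 3** [Two-constants theorem; see [19]] *Let $R>1$, and let $Z$ be a compact subset of $\{|\lambda|<R\}\setminus[-1,1]$. There is $\alpha>0$ with the following property. If $\Psi$ is entire, $|\Psi|\le M$ on $\{|\lambda|\le R\}$, and $|\Psi|\le M\delta$ on $[-1,1]$ with $\delta\le1$, then $|\Psi|\le M\delta^\alpha$ on $Z$.*

The next lemma produces a zero that moves with the state.

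**Lemma 1** *Assume (A3), and suppose that $F$ does not have quadratic ratios. Then there are $y_0\in\mathbb R^N$, a unit vector $\eta\in\mathbb R^N$, a closed ball $U\subset O$ and an integer $\kappa\ge1$ such that*

$$
F(y_0+\lambda\eta,x)=(\lambda-\zeta(x))^\kappa g_x(\lambda),\qquad \lambda\in\mathbb C,\ x\in U. \tag{5}
$$

*Here $\zeta$ is $C^1$, with nonzero gradient at the center of $U$. The function $g_x(\lambda)$ is entire in $\lambda$ and jointly continuous, and $\inf_{x,x'\in U}|g_x(\zeta(x'))|>0$.*

**Proof:** For a given real line, put $\phi_x(\lambda)=F(y_0+\lambda\eta,x)$. This function is positive for real $\lambda$.

Suppose first that, on every line, the zeros of $\phi_x$ and their multiplicities do not depend on $x$. If $x$ and $x'$ satisfy (4), Fact 2 shows that $\log F(\cdot,x)-\log F(\cdot,x')$ has zero third derivative along every line. It is then a quadratic polynomial. By continuity the same holds for all $x,x'$, contrary to the assumption.

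Since $O$ is connected, there are thus a line, a number $\lambda_0$ and a point $x_0$ such that the order of $\phi_x$ at $\lambda_0$ is not constant on any neighborhood of $x_0$. Take a disc around $\lambda_0$ on whose boundary $\phi_{x_0}$ does not vanish. For $x$ in a small ball around $x_0$, the zeros of $\phi_x$ in the disc are the roots of a monic polynomial $W_x$ of fixed degree. Their power sums are

$$
\frac1{2\pi i}\oint\lambda^j\,\frac{\phi_x'(\lambda)}{\phi_x(\lambda)}\,d\lambda ,
$$

so the coefficients of $W_x$ are $C^1$ in $x$. They are not all constant, so the derivative of $W_x$ with respect to $x$ is nonzero on some open set.

In this set choose $x_1$ at which the number of distinct roots is largest. By Rouché's theorem and maximality, no root splits for $x$ near $x_1$. Each root therefore keeps its multiplicity, and a contour integral around it shows that it is a $C^1$ function of $x$. At least one root, $\zeta$, has nonzero gradient at $x_1$. Let $\kappa$ be its multiplicity, and define $g_x$ by (5). Cauchy's formula gives joint continuity, and $g_{x_1}(\zeta(x_1))\ne0$. A sufficiently small ball $U$ centered at $x_1$ has the required properties. $\diamond$

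We can now prove the main result of this section.

**Theorem 1** *Assume (A3).*

1. *If $F$ has quadratic ratios, the filter is exact with $p=N(N+3)/2$.*
2. *Otherwise there is $C<\infty$, depending only on the law of $(X,H)$, such that*
$$
\epsilon_p\ge e^{-Cp}\qquad\text{for all } p\ge1 . \tag{6}
$$

**Proof:** In the first case fix $x'$. Then $\pi_y(x)$ is proportional to $F(y,x)/F(y,x')$, the exponential of a quadratic polynomial in $y$ whose coefficients depend on $x$. Take the nonconstant monomials in $y$ as $\theta$.

In the second case use Lemma 1. Below, $c_0$ and $C$ denote positive constants, changing from line to line, that do not depend on $p$ or on the family. Suppose that a family of dimension $p$ has error at most $\epsilon$, where $0<\epsilon\le1/4$. Put $J=p+2$, and let $B$ be the real ball of radius $2$ around $y_0$.

*Step 1. Choice of $J$ states.* The real or the imaginary part of $\zeta$ can serve as the first coordinate of a $C^1$ chart inside $U$. Cut a fixed coordinate cube into $2J$ equal slabs along that coordinate, and keep every other slab. This gives sets $U_1,\dots,U_J$, each of volume at least $c_0/J$, such that

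$$
|\zeta(x)-\zeta(x')|\ge c_0|i-j|/J,\qquad x\in U_i,\ x'\in U_j. \tag{7}
$$

Call $(y,x)\in B\times U$ *bad* if $|q_{\theta(y)}(x)/\pi_y(x)-1|>\sqrt\epsilon$. By Markov's inequality, $(Y,X)$ is bad with probability at most $\sqrt\epsilon$. Its density is bounded below on $B\times U$, so the bad set has volume at most $C\sqrt\epsilon$. By Fubini's theorem we can choose $x_j\in U_j$ so that

$$
B'=\{y\in B:\ (y,x_j)\text{ is bad for some }j\}
$$

has volume at most $CJ^2\sqrt\epsilon$. If this bound is at least half the volume of $B$, then $\epsilon\ge c_0J^{-4}$ and (6) holds. We assume that it is not.

*Step 2. A nearly constant combination.* Since $J=p+2$, there are real numbers $\beta_j$ with

$$
\sum_j\beta_j=0,\qquad \sum_j\beta_jc(x_j)=0,\qquad \max_j|\beta_j|=1 .
$$

Define

$$
S(y)=\sum_j\beta_j\log F(y,x_j)=\sum_j\beta_j\log\pi_y(x_j).
$$

Each $b(x_j)$ is positive, because $B\setminus B'$ is not empty. The sum $S_0=\sum_j\beta_j\log q_{\theta(y)}(x_j)$ equals $\sum_j\beta_j\log b(x_j)$ and does not depend on $y$. On $B\setminus B'$ we have $|S-S_0|\le2J\sqrt\epsilon$.

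The first and second derivatives of $S$ are bounded by $CJ$ on $B$. Every point of $B$ lies within $C(J^2\sqrt\epsilon)^{1/N}$ of $B\setminus B'$. With $\delta=\epsilon^{1/(4N)}$, it follows that $|S-S_0|\le CJ^3\delta^2$ on all of $B$. A difference quotient with step $\delta$ then gives

$$
\Big|\frac d{d\lambda}S(y_0+\lambda\eta)\Big|\le CJ^3\delta,\qquad -1\le\lambda\le1. \tag{8}
$$

*Step 3. Continuation to the zeros.* Write $\zeta_j=\zeta(x_j)$ and $g_j=g_{x_j}$, and define the entire function

$$
\Psi(\lambda)=\sum_j\beta_j\big[\kappa g_j(\lambda)+(\lambda-\zeta_j)g_j'(\lambda)\big]\prod_{i\ne j}(\lambda-\zeta_i)g_i(\lambda).
$$

For real $\lambda$, (5) shows that $\Psi$ is the derivative in (8) multiplied by $\prod_i(\lambda-\zeta_i)g_i(\lambda)$. The compact set $\zeta(U)$ avoids the real axis. Fix $R>1$ with $\zeta(U)\subset\{|\lambda|<R\}$. Then $|\Psi|\le C^J$ on the disc of radius $R$, and $|\Psi|\le C^J\delta$ on $[-1,1]$. Fact 3 gives

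$$
|\Psi(\zeta_j)|\le C^J\delta^\alpha\qquad\text{for every } j .
$$

Now choose $j$ with $|\beta_j|=1$. Only one term of $\Psi$ survives at $\zeta_j$. By Lemma 1 and (7),

$$
|\Psi(\zeta_j)|=\kappa\prod_i|g_i(\zeta_j)|\prod_{i\ne j}|\zeta_j-\zeta_i|
\ \ge\ c_0^J\,\frac{(j-1)!\,(J-j)!}{J^{J-1}}\ \ge\ \Big(\frac{c_0}{2e}\Big)^J .
$$

Comparing the two bounds gives $\epsilon\ge e^{-CJ}$. Since $J\le3p$, this proves (6). $\diamond$

Quadratic ratios leave undetermined a factor that depends on $y$ alone. The dynamics can remove this factor.

**Theorem 2** *Let the signal be any Markov process, sampled as in (1) through measurable functions $h_k$. Fix $t\ge t_1$, and assume (A3) for $(x_t,H_t)$. Assume also that the transition operators between consecutive sampling times up to $t$, and from the last of them to $t$, are injective on finite complex measures. Then the filter is exact at $t$ if and only if $Y_t$ is Gaussian given $x_t$. Otherwise (6) holds.*

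**Proof:** If $Y_t$ is Gaussian given $x_t$, then $\log F(\cdot,x)$ is quadratic for almost every $x$, and by continuity for every $x$. Theorem 1 gives exactness.

Conversely, suppose that the filter is exact. By Theorem 1, $F$ has quadratic ratios. Fix $x'$ satisfying (4). By analytic continuation, $F(y,x)=F(y,x')e^{Q_x(y)}$ on $\mathbb C^N$, with $Q_x$ quadratic.

If $F(y,x')=0$ for some complex $y$, then the whole measure $F(y,x)\,dx$ vanishes. This measure is obtained from the law of $x_{t_1}$ by alternately multiplying by bounded, nowhere vanishing functions and applying injective operators. It cannot vanish. Hence $F(\cdot,x')$ has no zeros. Fact 2, applied on each line with the constant $1$ as second function, shows that $\log F(\cdot,x')$ is quadratic.

So $\gamma(y)F(y,x)$ is the exponential of a quadratic polynomial in $y$. It is integrable in $y$ for almost every $x$, and is therefore proportional to a Gaussian density. $\diamond$

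We add three remarks.

- The order in (6) cannot be improved in Theorem 1. Let $x_t$ be Brownian motion modulo $2\pi$, let $O=(0,2\pi)$ and $h_k=\cos$, and let $t>t_1$ not be a sampling time. The transitions are injective, by Fourier series. Given $x_t$, the variable $\cos x_{t_1}$ is bounded and not constant, so $Y_t$ is not Gaussian and (6) holds. On the other hand, $\pi_t$ is a mixture of translates of a heat kernel whose real part is bounded below on a complex strip. Thus $\log\pi_t$ is analytic and bounded on that strip, uniformly in the observations. Truncating its Fourier series gives $\epsilon_p\le Ce^{-c_0p}$.
- Connectedness matters. The positive laws on a finite set form an exponential family, so a finite state signal needs no Gaussian structure.
- Injectivity cannot simply be dropped from Theorem 2. If $x_t$ is independent of $H_t$, the filter is exact whatever the law of $H_t$.

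## 5 Classification of Exact Filters for Sampled Observations

We return to (1), under (A1) and (A2). When exactness is required at all times, as it is in [5], no injectivity assumption is needed.

**Lemma 2** *There are versions $P_{t,x}$ of the conditional law of $H_t$ given $x_t=x$, defined for all $t\in[t_1,T)$ and all $x$, with the following properties.*

1. *For bounded smooth functions $\psi_k$, the function*
$$
\mu_t(x)\,E_{t,x}\prod_{t_k\le t}\psi_k(h_k(x_{t_k}))
$$
*solves the Fokker–Planck equation between sampling times and is smooth up to each of them from both sides. At $t_k$ it is multiplied by $\psi_k(h_k(x))$.*
2. *Assumption (A3) holds at every such $t$, with*
$$
F_t(y,x)=\mu_t(x)\,E_{t,x}\exp(y^TH_t-\tfrac12|H_t|^2).
$$

**Proof:** Let $\Xi$ be an integrable function of the path up to $t_k$. For $t>t_k$, the measures $E[\Xi;\,x_t\in dx]$ solve the Fokker–Planck equation weakly, so by (A2) they have a smooth density $\rho^\Xi$. By the closed graph theorem, the map $\Xi\mapsto\rho^\Xi$ is continuous from $L_1$ into $C^\infty((t_k,T)\times\mathbb R^n)$.

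For fixed $(t,x)$, the functional $\Xi\mapsto\rho^\Xi(t,x)/\mu_t(x)$ is positive and $L_1$-continuous, and it maps $1$ to $1$. It is therefore a probability measure, and it defines $P_{t,x}$. At a sampling time $t_k$ we use this construction for the earlier samples and set the last block of $H_t$ equal to $h_k(x)$. The weight in (3) is holomorphic in $y$ with values in $L_1$, and it is positive for real $y$. This proves the second statement.

It remains to prove smoothness up to $t_k$ from the right. By induction, the initial value $\rho(t_k,\cdot)$ is smooth. Borel's lemma gives a smooth $\tilde\rho$ with this initial value such that $(\partial_t-\mathcal L_t^*)\tilde\rho$ vanishes to infinite order at $t_k$. Then $(\rho-\tilde\rho)1_{\{t\ge t_k\}}$ solves the equation across $t_k$ with a smooth right side. It is smooth by (A2). $\diamond$

Put $\ell=\log\big(F_t(y,x)/F_t(0,x)\big)$ for real $y$, and $\ell=0$ before $t_1$. At $t_k$ this function jumps by $y_k^Th_k(x)$. Between sampling times, (2) shows that it solves

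$$
\partial_t\ell=\tfrac12a_t:\nabla^2\ell+\beta\cdot\nabla\ell+\tfrac12\Gamma(\ell,\ell)+y^T\chi, \tag{9}
$$

where $\beta(t,x)$ and $\chi(t,x)$ are continuous and do not depend on $y$. Here $\chi=0$. We include this term for use in Section 6.

**Lemma 3** *Suppose that $\ell$ vanishes for small $t$, has finitely many jumps that are linear in $y$, and is a classical solution of (9) between them. Suppose that, for a dense set of times, $F_t$ has quadratic ratios and satisfies (4) for almost every $x$. Then $\ell$ is a quadratic polynomial in $y$ for all $(t,x)$.*

**Proof:** By right continuity, $F_t$ has quadratic ratios at every time. Hence $\nabla\ell$ and $\nabla^2\ell$ are quadratic polynomials in $y$. Write $\nabla\ell=A+B$, where $A$ is homogeneous of degree two in $y$ and $B$ is linear. The right side of (9) is a polynomial in $y$ with quartic part $\frac12A^TaA$ and cubic part $A^TaB$.

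Integrate in time at fixed $x$. We find that $\ell$ is a polynomial in $y$ with quartic part

$$
\tfrac12\int_0^tA^Ta_sA\,ds\ \ge\ 0 .
$$

Whenever (4) holds, $\ell\le C(t,x)+|y|^2/2$, so this integral is zero. Then $a_sA=0$ for $s\le t$, and the cubic part vanishes as well. Continuity extends the conclusion to all $(t,x)$. $\diamond$

**Theorem 3** *For system (1) under (A1) and (A2), the following are equivalent.*

*(a) The filter is exact at a dense set of times in $(t_1,T)$.*

*(b) For every $t\in[t_1,T)$, the vector $Y_t$ is Gaussian given $x_t$.*

*(c) There are a vector $m(t,x)$ and a positive semidefinite matrix $\Sigma(t,x)$, of the size of $H_t$ and smooth up to each sampling time from both sides, that satisfy*

$$
\partial_tm=\bar{\mathcal L}m,\qquad \partial_t\Sigma=\bar{\mathcal L}\Sigma+\Gamma(m,m),\qquad a_t\nabla\Sigma^{ij}=0 \tag{10}
$$

*between sampling times. At each $t_k$, the block $h_k$ is appended to $m$, and $\Sigma$ is padded with zeros.*

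*If these conditions hold, the filter is exact at every time. If they fail, there is an open interval of times $t$ at each of which $\epsilon_p(t)\ge e^{-C(t)p}$ for all $p\ge1$.*

**Proof:** Assume (a). By Lemma 2, Theorem 1 and Lemma 3, $\log F_t(y,x)$ is quadratic in $y$, with coefficients that are piecewise smooth in $(t,x)$. The function $\gamma(y)F_t(y,x)/\mu_t(x)$ is the density of $P_{t,x}$ convolved with a standard normal law. It is therefore a Gaussian density, with piecewise smooth mean $m$ and covariance $I+\Sigma$. Dividing characteristic functions gives

$$
u(t,x):=E_{t,x}e^{i\xi^TH_t}=\exp\big(i\xi^Tm-\tfrac12\xi^T\Sigma\xi\big). \tag{11}
$$

Since $|u|\le1$, the matrix $\Sigma$ is positive semidefinite.

By Lemma 2 and (2), $\partial_tu=\bar{\mathcal L}u$. After division by $u$, this is a polynomial identity in $\xi$. Its quartic terms give $\Gamma(\xi^T\Sigma\xi,\xi^T\Sigma\xi)=0$, which is the last equation in (10). Its linear and quadratic terms give the first two. At $t_k$ the function $u$ is multiplied by $e^{i\xi_k^Th_k}$, which gives the conditions at the sampling times. Thus (c) holds.

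Assume (c), and define $u$ by the right side of (11). Then $|u|\le1$, the equation $\partial_tu=\bar{\mathcal L}u$ holds between sampling times, and $u$ is multiplied by $e^{i\xi_k^Th_k}$ at $t_k$. Applying Fact 1 on each interval in turn gives

$$
E[e^{i\xi^TH_t}\mid x_r,\ r\ge t]=u(t,x_t).
$$

Thus (b) holds.

Condition (b) gives quadratic ratios at every time, hence exactness at every time, and hence (a). Finally, if (a) fails, some open interval contains no exact time. Theorem 1 applies at each time in it. $\diamond$

For elliptic signals the conditions become explicit.

**Theorem 4** *Assume (A1), and let the signal be elliptic.*

*(i) If the filter is exact at all times, then $\Sigma$ and $\Gamma(m,m)$ do not depend on $x$. In particular, $\Gamma(h_k,h_k)$ at time $t_k$ is a constant matrix. Moreover,*

$$
\pi_t(x)\ \propto\ \mu_t(x)\exp\big(\theta_t^Tz_t(x)-\tfrac12z_t(x)^T\Lambda_tz_t(x)\big), \tag{12}
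$$

*where $z_t$ and $\Lambda_t$ are nonrandom, $z_t$ has at most $n$ components, and $\theta_t$ is affine in $Y_t$.*

*(ii) Suppose that $a_t$ does not depend on $x$. The filter is exact at all times if and only if each sensor is affine, $h_k(x)=C_kx+\mathrm{const}$, and for $t\ge t_1$*

$$
f_t(x)=a_t\nabla\log\mu_t(x)+D_tx+e_t+g_t(x),\qquad C_k\Phi(t_k,t)\,g_t\equiv0\ \text{ whenever } t_k\le t. \tag{13}
$$

*Here $D_t$ and $e_t$ are smooth functions of time, and $\Phi$ is the transition matrix of $\dot x=D_tx$.*

*(iii) Suppose that $a=I$, that $f$ is time invariant, and that the filter is exact at all times. If for some $t<T$ the matrices $C_k\Phi(t_k,t)$, $t_k\le t$, have no common nonzero null vector, then $\partial_if^j-\partial_jf^i$ is constant for all $i,j$, and $\nabla\cdot f+|f|^2$ is a quadratic polynomial.*

**Proof:** (i) By ellipticity, the last equation in (10) says that $\Sigma$ does not depend on $x$. The second then gives $\Gamma(m,m)=\dot\Sigma$.

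This matrix is the Gram matrix of vectors in $\mathbb R^n$, so its rank is at most $n$. If $\xi$ lies in its kernel, then $\xi^Tm$ is constant in $x$. Hence $m(t,\cdot)$ is an affine function of a vector $z_t$ with at most $n$ components. Bayes' rule gives

$$
\pi_t(x)\propto\mu_t(x)\exp\big(-\tfrac12(Y_t-m)^T(I+\Sigma)^{-1}(Y_t-m)\big),
$$

which is (12).

(ii) We first recall why a smooth function $\phi$ on $\mathbb R^n$ with constant $|\nabla\phi|$ is affine. One differentiation gives $\nabla^2\phi\,\nabla\phi=0$, so the gradient curves are complete straight lines. A second differentiation shows that the Hessian solves $\dot S=-S^2$ along them. A symmetric solution that exists for all positive and negative times must vanish.

Suppose that the filter is exact at all times. By (i), a linear change of variables and the preceding paragraph, the $k$th block of $m$ has the form $M_k(t)x+n_k(t)$. In particular $h_k$ is affine. Let $D_tx+e_t$ be the first order Taylor polynomial at $0$ of $f_t-a_t\nabla\log\mu_t$, and let $g_t$ be the remainder. The first equation in (10) reads

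$$
\dot M_kx+\dot n_k=-M_k\big(D_tx+e_t+g_t(x)\big).
$$

So $M_kg_t$ is affine and vanishes to second order at $0$, and it must be zero. Also $\dot M_k=-M_kD_t$ and $M_k(t_k)=C_k$, which gives $M_k=C_k\Phi(t_k,t)$. This proves (13).

Conversely, given (13), put $M_k=C_k\Phi(t_k,t)$ and solve $\dot n_k=-M_ke_t$ with $n_k(t_k)=h_k(0)$. Let $\Sigma$ have the blocks

$$
\Sigma_{kl}(t)=\int_{\max(t_k,t_l)}^tM_ka_sM_l^T\,ds .
$$

These functions satisfy condition (c) of Theorem 3.

(iii) The hypothesis on null vectors persists at later times, so $g_t=0$ on an interval. There $\nabla\log\mu_t=f-D_tx-e_t$, which proves the first assertion. Substitution in the Fokker–Planck equation gives

$$
2\,\partial_t\log\mu_t=-(\nabla\cdot f+|f|^2)+|D_tx+e_t|^2-\operatorname{tr}D_t .
$$

The gradient of $\partial_t\log\mu_t$ is $-\dot D_tx-\dot e_t$. The left side is therefore quadratic, and the second assertion follows. $\diamond$

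We make three remarks.

- With $g=0$, the drift (13) has Daum's form. For $n=1$ and a nonconstant sensor, the hypothesis on null vectors in (iii) is automatic, so Beneš's condition is necessary. In higher dimension, (iii) gives the same conditions on the drift as the maximal rank classification [9].
- The term $g$ cannot be omitted, even for time invariant systems. Take the stationary solution of $dz=-z\,dt+dw^1$, $du=(-u+\sin z)\,dt+dw^2$, reverse time, and observe $z$. Then (13) holds with $D=I$ and $g=(0,-\sin z)^T$. The filter is exact, although the curl of the drift is not constant.
- For smooth elliptic signals, the exactness hypothesis of [5, Theorem 3] can hold only when the filter has the form (12).

## 6 Classification of Exact Filters for Continuous Observations

We now replace the samples by $dY_t=h_t(x_t)\,dt+dV_t$, where $V$ is an independent standard Brownian motion. Exactness is defined as before, with $\theta$ a function of the observed path.

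**Theorem 5** *Let the signal satisfy (A1) and be elliptic. Let $h$ be smooth on $[0,T]\times\mathbb R^n$, with $E\int_0^T|h_t(x_t)|^2dt<\infty$. The following are equivalent.*

*(a) The filter is exact at every $t\in(0,T)$.*

*(b) For every $t\in(0,T)$, the process $(h_s(x_s))_{s\le t}$ is Gaussian given $x_t$.*

*(c) For every choice of sampling times, system (1) with $h_k=h_{t_k}$ is exact at all times.*

*In that case a family of dimension $n$ suffices at each time.*

**Proof:** Conditions (b) and (c) are equivalent by Theorem 3.

Suppose that they hold. By Theorem 4(i), the conditional covariance of the process in (b) does not depend on $x_t$, and its conditional mean paths lie in an affine space of dimension at most $n$. Given $x_t=x$, the observed path is thus a Brownian motion, plus an independent Gaussian process of fixed law, plus a Cameron–Martin shift with at most $n$ coordinates depending on $x$. The Cameron–Martin formula and Bayes' rule give (a), with these coordinates as the statistics.

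Now assume (a). We reduce the problem to finitely many coordinates of the observation.

*Step 1. A finite dimensional model.* Choose an orthonormal basis $(\eta_i)$ of $L_2([0,T];\mathbb R^d)$ made of smooth functions that vanish near $0$. Fix $N$, and write a path as

$$
Y=\omega+\sum_{i\le N}y_i\int_0^\cdot\eta_i\,ds,\qquad y_i=\int_0^T\eta_i^TdY .
$$

Under Wiener measure, $y=(y_1,\dots,y_N)$ is standard normal and independent of $\omega$. Put $\chi_i=\eta_i^Th$, and abbreviate $h_s(x_s)$ to $h_s$. After integration by parts, as in [20], the Kallianpur–Striebel weight is

$$
Z_t^y=\exp\Big(\omega_t^Th_t-\int_0^t\omega_s^Tdh_s-\tfrac12\int_0^t|h_s|^2ds+\int_0^ty^T\chi(s,x_s)\,ds\Big).
$$

For fixed $\omega$, let $F_t(y,x)\,dx=E[Z_t^y;\,x_t\in dx]$.

To study the filter at time $t$, we may switch the sensor off after $t$. Conditionally on $\omega$, we are then in the setting of Section 4, with $H=\int_0^t\chi(s,x_s)\,ds$. The function (3) is a constant multiple of $F_t$.

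*Step 2. Regularity.* Under the product of the signal law and Wiener measure, $Z$ is a martingale with $E[Z_T\log Z_T]=\frac12E\int_0^T|h_s|^2ds<\infty$. Doob's inequality shows that $\sup_tZ_t$ is integrable. Hence, for almost every $\omega$, we have $E\sup_tZ_t^y<\infty$ for almost every $y$. By convexity in $y$, and since $|Z_t^y|=Z_t^{\operatorname{Re}y}$, this domination holds locally uniformly in $y\in\mathbb C^N$.

Itô's formula now shows that $e^{-\omega_t^Th_t(x)}F_t(y,x)$ is a weak solution of

$$
\partial_t\rho=\mathcal M_t\rho+(y^T\chi)\rho .
$$

The operator $\mathcal M_t$ does not depend on $y$ and has principal part $\frac12a_t:\nabla^2$. Its coefficients and all their $x$-derivatives are continuous. By interior parabolic regularity (see [21]), the solution is classical and smooth in $x$, with local bounds that are locally uniform in $y$. It is thus holomorphic in $y$ together with its $x$-derivatives. For real $y$ it is positive, by the strong maximum principle.

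So (A3) holds. Moreover, $\ell=\log(F_t(y,x)/F_t(0,x))$ vanishes for small $t$ and solves (9).

*Step 3. Gaussianity.* By (a) and Fubini's theorem, for almost every $\omega$ the finite dimensional model is exact at every rational time. Theorem 1 and Lemma 3 show that $\log F_t(y,x)$ is quadratic in $y$ for all $(t,x)$. Hence $(y_1,\dots,y_N)$ is Gaussian given $x_t$ and $(y_i)_{i>N}$.

For almost every $x$, the law of $Y$ given $x_t=x$ is absolutely continuous with respect to Wiener measure. The tail $\sigma$-field of $(y_i)$ is therefore trivial under this law. Fix $j$ and let $N\to\infty$. By backward martingale convergence, the law of $(y_1,\dots,y_j)$ given $x_t=x$ is a weak limit of Gaussian laws, so it is Gaussian.

Dividing by the characteristic function of the noise shows that the integrals $\int_0^t\eta_i^Th_s\,ds$ are jointly Gaussian given $x_t$. Since $(\eta_i)$ is a basis and $h_s$ has continuous paths, (b) follows. $\diamond$

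By (c), Theorem 4 applies to continuous observations. In particular, for nondegenerate additive noise an exact exponential filter forces an affine sensor. This is the conclusion that Mitter conjectured under the different hypothesis of a finite dimensional estimation algebra (see [9]).

## 7 Application to Integrated INS/GPS

In navigation the dynamics are often close to linear, while the measurements are not. For linear dynamics the question can be settled at a single time.

**Theorem 6** *Let $dx_t=(A_tx_t+u_t)\,dt+G_t\,dw_t$, with continuous deterministic coefficients and a nondegenerate Gaussian initial state. Assume that the controllability Gramian is positive definite on every interval, and that the $h_k$ are continuous. Let $t>t_1$ not be a sampling time. The filter is exact at $t$ if and only if $h_k$ is affine for every $t_k<t$. Otherwise (6) holds.*

**Proof:** Affine sensors give the Kalman filter.

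For the converse, note that each transition is an invertible affine map followed by convolution with a nondegenerate Gaussian density. The transitions are therefore injective, and (A3) holds. By Theorem 2, it suffices to show that the $h_k$ are affine when $H_t$ is Gaussian given $x_t$.

Given $x_t=x$, the state $x_{t_k}$ is Gaussian, with a fixed nondegenerate covariance and a mean that is an invertible affine function of $x$. Change coordinates so that this covariance is $I$. Let $h$ be one component of $h_k$, and let $Z$ be standard normal. Then $h(\nu+Z)$ is Gaussian for almost every $\nu\in\mathbb R^n$, and by continuity for every $\nu$.

Its first two moments are Gaussian convolutions that converge absolutely for every $\nu$. Its mean $m(\nu)$ and variance $s(\nu)$ therefore extend to entire functions on $\mathbb C^n$. For real $\xi$, analytic continuation gives

$$
\exp\big(i\xi m(\nu)-\tfrac12\xi^2s(\nu)\big)=\int e^{i\xi h(z)}\gamma(z-\nu)\,dz .
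$$

The right side has modulus at most $e^{|\operatorname{Im}\nu|^2/2}$. Hence

$$
-\xi\operatorname{Im}m(\nu)-\tfrac12\xi^2\operatorname{Re}s(\nu)\le\tfrac12|\operatorname{Im}\nu|^2\qquad\text{for all real }\xi .
$$

Letting $\xi\to\infty$ gives $\operatorname{Re}s\ge0$, so $s$ is constant by Liouville's theorem. Optimizing over $\xi$ then gives $(\operatorname{Im}m)^2\le s\,|\operatorname{Im}\nu|^2$. An entire function whose imaginary part grows at most linearly is affine, so $m$ is affine.

The Gaussian convolution of $h-m$ now vanishes identically. By uniqueness of the Laplace transform, $h=m$. $\diamond$

The INS/GPS model of [5] has eleven states: position, velocity, accelerometer bias, clock drift and clock bias. Linearize its state equations about a nominal path, with the position $r$ in rectangular coordinates, and take a nondegenerate Gaussian initial state. Noise drives the velocity, the bias and the clock drift. The position and the clock bias integrate the velocity and the drift. The Gramian is therefore positive definite on every interval.

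Keep the measurement exact. For a satellite at $s^i$, it is $|r-s^i|$ plus an affine function of the state, and so it is not affine. By Theorem 6, no exponential family contains the filter at any time between epochs after the first measurement, whatever the number of satellites in view. A mean $L_1$ error $\epsilon$ requires at least $C^{-1}\log(1/\epsilon)$ statistics, and additional particles cannot remove this requirement.

The constant $C$ depends on the geometry and on the noise levels. The bound does not exclude a small error for the Gaussian family at practical satellite ranges.

## 8 Concluding Remarks

For smooth hypoelliptic diffusions with positive density, sampled in Gaussian noise, an exponential filter is exact at all times precisely when the past observations are Gaussian given the present state. With nondegenerate additive state noise, these are the Beneš–Daum systems and their unobservable extensions. All other systems in the class have an interval of times at which the error of an exponential family decays no faster than exponentially in its dimension.

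Three limits should be noted. We do not classify finite dimensional filters that are not exponential, such as those of linear systems with general initial laws [22]. The constant in (6) is neither explicit nor uniform in time. Finally, the quantitative bound is proved only for sampled observations. It would be useful to know which systems need a higher power of $\log(1/\epsilon)$ statistics, and whether that power can be read from the way the zeros of $F$ move with the state.
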